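# On the order of mode, median and mean in scale mixtures of skew-normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The location parameter, the mode and the mean of a scale mixture of multivariate skew-normal distributions are known to lie on a line. It is shown that the halfspace median is a single point of this line, and that it falls strictly between the mode and the mean. The same ordering holds in every skewed one-dimensional projection. The result is valid in all dimensions and for all mixing distributions, including those which produce several peaks, provided that a mode is understood as a global maximum. It is also shown that, in dimension at least two, the skew-Cauchy distribution is the only skewed member of the class having a point of halfspace depth one half.

*Key-words:* canonical form, halfspace depth, mode-median-mean inequality, scale mixtures, skew-Cauchy distribution, skew-normal distribution, skew $t$ distribution.

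## 1 Introduction

In a distribution skewed to the right one expects to meet the mode, the median and the mean in this order. The rule can fail even for unimodal densities (Abadir, 2005). The classical sufficient conditions of Groeneveld and Meeden (1977) and van Zwet (1979) compare the two sides of a given distribution, and offer no way of passing to mixtures. Results have therefore been obtained family by family. The closest to the present ones are those of Gaunt and Ouimet (2026), who established the ordering for the univariate generalized hyperbolic and variance-gamma distributions.

This paper deals with scale mixtures of skew-normal distributions (Branco and Dey, 2001), a class which includes the skew $t$ of Azzalini and Capitanio (2003). Extending a construction of Azzalini and Capitanio (1999), Capitanio (2012) gave a canonical form for the class, and deduced that location parameter, mode and mean are collinear. Unimodality was proved there for the skew-normal and the skew $t$, and by Azzalini and Regoli (2012) under a concavity condition on the density generator. Giorgi and McNeil (2016) used the canonical form to compute the halfspace depth of the skew $t$, and found that the skew-Cauchy has elliptical depth contours.

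The collinearity raises a question which does not seem to have been considered. In what order do the points lie on the line, and where is the median? One might expect the answer to depend on the mixing distribution, since a small mass placed at a small scale can add a peak to the density and pull the median towards the location parameter. It turns out that the order is always the same (Propositions 6 and 7). We know of no earlier proof even for the scalar skew $t$. A converse to the finding of Giorgi and McNeil is given in Proposition 8.

## 2 Scale mixtures of skew-normal variates and their axis

Let $Z$ have density $2\phi_d(z;\bar\Omega)\Phi(\alpha^\top z)$, where $\bar\Omega$ is a full rank correlation matrix and $\alpha\ne0$. We consider
$$Y=\xi+\omega SZ,$$
where $\omega$ is a positive diagonal matrix and $S>0$ is an arbitrary random variable independent of $Z$. Put
$$\alpha_*=(\alpha^\top\bar\Omega\alpha)^{1/2},\qquad \delta=\frac{\bar\Omega\alpha}{(1+\alpha_*^2)^{1/2}},\qquad \delta_*=\frac{\alpha_*}{(1+\alpha_*^2)^{1/2}},\qquad b=\left(\frac2\pi\right)^{1/2}.$$

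By Capitanio (2012, Proposition 1 and Definition 2), $Y=\xi+AY^*$, where $A$ is non-singular, $Ae_1=\omega\delta/\delta_*$ and $Y^*=SZ^*$. The components of $Z^*$ are independent; the first has density $2\phi(x)\Phi(\alpha_*x)$ and the others are $N(0,1)$. The variate $Y^*$ is the canonical form, and the line
$$L(t)=\xi+tAe_1$$
will be called the *axis* of $Y$. The mean is $L(\mu_*)$, with $\mu_*=b\delta_*E(S)$. We set $\mu_*=\infty$ when $E(S)=\infty$.

All calculations will be made in canonical form, so from now on $\alpha$ and $\delta$ stand for the positive scalars $\alpha_*$ and $\delta_*$. Recall that $Z_1^*$ is distributed as $\delta(|U|+N/\alpha)$, with $U$ and $N$ independent $N(0,1)$ variates (Henze, 1986). Hence, if $h$ is a unit vector with first entry $\rho\in(0,1]$, then $h^\top Z^*$ is skew-normal, with $\delta$ replaced by $\rho\delta$ and $\alpha$ by $\alpha_\rho=\rho\delta(1-\rho^2\delta^2)^{-1/2}$.

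Define
$$g(x)=2e^{-x^2/2}\Phi(\alpha x),\qquad G(x)=\sqrt{2\pi}\left\{\mathrm{pr}(Z_1^*\le x)-\tfrac12\right\}=\int_0^x g(s)\,ds-b\arctan\alpha .$$
We write $g(x;\alpha)$ and $G(x;\alpha)$ when $\alpha$ must be displayed. The function $g$ is strictly log-concave, $g(0)=1$, and $G(\infty)=\sqrt{\pi/2}$. Denote by $m>0$ and $q>0$ the mode and the median of $Z_1^*$, and put $P=g(m)\in(1,2)$. Since
$$g'(x)=-xg(x)+b\alpha e^{-(1+\alpha^2)x^2/2},\qquad g''(x)=-(1-x^2)g(x)-b\alpha(2+\alpha^2)xe^{-(1+\alpha^2)x^2/2},\tag{1}$$
on $[0,1]$ the function $g$ is concave and $xg(x)$ is increasing.

With $W=1/S$, the density of $Y^*$ is
$$(2\pi)^{-d/2}E\left\{W^dg(x_1W)\,e^{-W^2(x_2^2+\dots+x_d^2)/2}\right\}.\tag{2}$$

**Definition 1.** A *mode* of $Y^*$ is a point where (2) attains its global maximum, which may be infinite. The modes of $Y$ are the images of these points under $x\mapsto\xi+Ax$.

The collinearity in the next statement is due to Capitanio (2012). The comparison between dimensions will reduce the main problem to $d\le2$.

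**Proposition 1.** *Modes exist, and each has the form $L(y_d)$ with $y_d\ge0$. If $\alpha$ and $S$ are kept fixed, then $y_{d+1}\le y_d$ for any choice of the modes in the two dimensions.*

*Proof.* If $E(W^d)=\infty$, then (2) is infinite at the origin only. Otherwise it is continuous and vanishes at infinity, so it has a maximum. It increases when $x_2,\dots,x_d$, or a negative $x_1$, are replaced by zero. This proves the first assertion.

Suppose that $y_{d+1}>y_d$, so that $E(W^{d+1})<\infty$, and let $k(x)=g(y_{d+1}x)-g(y_dx)$. This function is positive on $(0,m/y_{d+1}]$, strictly decreasing from there to $m/y_d$, and negative afterwards; if $y_d=0$ it decreases to $-1$. Hence it changes sign at a single point $x_0>0$. Maximality gives
$$E\{W^{d+1}k(W)\}\ge0\ge E\{W^dk(W)\},$$
so that $E\{W^d(W-x_0)k(W)\}\ge0$. This forces $W=x_0$ almost surely. But then $y_d=y_{d+1}=m/x_0$, a contradiction. *QED*

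## 3 The mode and the median of the scalar skew-normal distribution

Three facts about the unmixed distribution are needed. Let $r=\phi/\Phi$ and $v(y)=y+r(y)$, so that $r'=-rv$. Sampford (1953) proved that $-1<r'<0$ and $r''>0$. Thus $v$ is increasing, $\log r$ is concave, and
$$v(y)\ge b,\qquad r(y)v(y)\le b^2,\qquad r(y)\ge b(1-by)\qquad(y\ge0).\tag{3}$$
Put $u=\alpha m$ and $w=uv(u)$. The equation $g'(m)=0$ reads $m=\alpha r(u)$, whence
$$m^2=ur(u),\qquad w=(1+\alpha^2)m^2,\qquad \delta^2=u/v(u).\tag{4}$$
Finally, define
$$n=m\quad\text{if }\alpha\le3/2,\qquad n=0.543\quad\text{if }\alpha>3/2.$$

**Proposition 2.** *We have $m\le n\le0.543$, and $w<1$ when $\alpha\le3/2$. Moreover, there is $C>0$ such that*
$$-xg'(x)\ge Cg(x)(x^2-n^2)\qquad(x>0).$$

*Proof.* Note that $-xg'(x)/g(x)=x^2-\alpha x\,r(\alpha x)$. For $y,s>0$, concavity of $\log r$ gives
$$sy\,r(sy)\le y\,r(y)\,s\,e^{-yv(y)(s-1)}.\tag{5}$$
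At $y=0.84$ we have $yr(y)=0.29452\ldots$ and $yv(y)=1.0001\ldots$ Since the maximum of $se^{-k(s-1)}$ is $e^{k-1}/k$, it follows that $yr(y)<0.2946<0.543^2$ for all $y>0$. By (4), this proves the first two assertions. It also proves the last one for $\alpha>3/2$, with $C=1$.

If $\alpha\le3/2$, use (5) with $y=u$ and $s=x/m$. As $0<w<1$,
$$\alpha x\,r(\alpha x)\le m^2s^{1-w}\le m^2\{1+\tfrac12(1-w)(s^2-1)\},$$
and the assertion holds with $C=(1+w)/2$. *QED*

The second fact bounds from below the probability lying between the mode and the median.

**Proposition 3.** *Let $\kappa=0.286+0.12n^2$ if $\alpha\le3/2$, and $\kappa=0.47$ otherwise. Then*
$$-G(n)>\kappa\,n\{g(n)-1\}>0 .$$
*In particular $n<q$.*

*Proof.* We shall use the derivatives
$$\frac{\partial g}{\partial\alpha}=bx\,e^{-(1+\alpha^2)x^2/2},\qquad \frac{\partial G}{\partial\alpha}=-\frac{b}{1+\alpha^2}e^{-(1+\alpha^2)x^2/2}.\tag{6}$$

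Consider first $\alpha\le3/2$. Write $v=v(u)$ and $\eta=v^2/(1+w)$, and regard $\eta$ as a function of $w$, which increases with $u$. From $v'=(1+w)(1-\eta)$ we find
$$\frac{d\eta}{dw}=\frac{\eta\,\{2+w-(3+w)\eta\}}{(1+w)\{\eta+w(1-\eta)\}},\qquad \eta(0)=\frac2\pi .$$
On the segment $\eta=2/\pi+w/20$, $0\le w\le1$, the braces in the numerator exceed $0.09(1+w)$, and those in the denominator are at most $1$. The derivative there exceeds $0.18/\pi>1/20$. Consequently
$$\eta\ge 2/\pi+w/20\qquad(0\le w\le1).\tag{7}$$

Let $\Delta=-G(m)$, and denote by a dot the total derivative with respect to $\log\alpha$. By (1), $b\alpha e^{-w/2}=mP$. Differentiating $m=\alpha r(\alpha m)$ and using (4) and (6), we obtain
$$\dot m=m\,\frac{1-w}{1+w},\qquad \dot P=m^2P,\qquad \dot\Delta=mP\left(\frac1{1+\alpha^2}-\frac{1-w}{1+w}\right)=mP\delta^2(2\eta-1).$$
By (3) and (4), $\delta^2=m^2/\{r(u)v\}\ge\pi m^2/2$. Hence (7) gives
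$$\dot\Delta\ge m^3P\,(0.429+0.157w).\tag{8}$$

The function $g'/g$ is convex, and equals $b\alpha$ at $0$ and zero at $m$. Therefore
$$\log P\le bu/2.\tag{9}$$
By (3), $r(u)\ge b(1-w)$, so that $(1-w)(P-1)\le(1-w)P\log P\le m^2P/2$. For $j=1,3$ the dot derivative of $m^j(P-1)$ is then at most $m^{j+2}P\{1+j/(2+2w)\}$. As $m^2\le w$, the dot derivative of $(0.286m+0.12m^3)(P-1)$ is at most
$$m^3P\,\frac{0.858+1.172w+0.24w^2}{2(1+w)}<m^3P\,(0.429+0.157w).$$
Both this function and $\Delta$ vanish as $\alpha\to0$. Comparison with (8) and integration prove the result.

Now take $n=0.543$, $\alpha\ge3/2$ and $J(\alpha)=G(n)+0.47n\{g(n)-1\}$. By (6), $J'$ has the sign of $0.47n^2-(1+\alpha^2)^{-1}$. Thus $J$ first decreases and then increases, and only the two endpoints need checking. At $\alpha=3/2$, concavity of $g$ gives
$$G(n)\le ng(n/2)-b\arctan(3/2)<0.6889-0.7841,$$
while $g(n)=1.3674\ldots$ and $0.47n\{g(n)-1\}<0.0939$. As $\alpha\to\infty$, the two terms of $J$ tend to $-0.218\ldots$ and $0.185\ldots$ Hence $J<0$ throughout. Finally $g(n)>1.36$, because $g(n)$ increases with $\alpha$. *QED*

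The third fact compares different projections. It rests on a standard sign-change argument; monotonicity results of the same type for variance-gamma medians are given by Gaunt and Ouimet (2026).

**Proposition 4.** *The ratio $q/\delta$ is a strictly decreasing function of $\alpha$, and it is smaller than $b$. Moreover $g\ge1$ on $[0,b\delta]$.*

*Proof.* Let $t=q/\delta$. For an odd function $\psi$ of at most linear growth,
$$E\psi(|U|-t)=\int_0^\infty\psi(s)k(s)\,ds,\qquad k(s)=2\phi(t+s)-2\phi(t-s)1_{\{s<t\}},$$
and $k$ is negative on $(0,t)$ and positive on $(t,\infty)$. By the definition of $q$, the integral vanishes for $\psi_\alpha(s)=\Phi(\alpha s)-\frac12$. It is therefore positive whenever $\psi/\psi_\alpha$ is strictly increasing on $(0,\infty)$. This holds for $\psi=\psi_\beta$ with $0<\beta<\alpha$, and for $\psi(s)=s$, because in both cases $\psi'/\psi_\alpha'$ is strictly increasing. Thus $\mathrm{pr}(|U|+N/\beta>t)>\frac12$ and $b>t$, as required.

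Next, $\log g(b\delta)\ge\log\{2\Phi(b\delta^2)\}-\delta^2/\pi$. The right-hand side is concave in $\delta^2$, zero at $0$ and positive at $1$. Hence $g(b\delta)\ge1=g(0)$, and log-concavity completes the proof. *QED*

## 4 The order of mode, median and mean

A mode other than the origin is a stationary point, and the density there is at least as large as at the origin. These are two linear constraints on the distribution of $S$. As is usual in moment problems (Karlin and Studden, 1966), we attach a multiplier to each and look for a pointwise inequality.

For $0<\rho\le1$, put
$$g_\rho(x)=g(\rho x;\alpha_\rho),\qquad G_\rho(x)=G(\rho x;\alpha_\rho)/\rho .$$
Then $G_\rho'=g_\rho$ and $G_\rho(0)<0$. For $x>0$ we have $g_\rho(x)\le P$, since $\alpha_\rho\le\alpha$, and $g_\rho(x)/x$ is decreasing. If $h$ is a unit vector with first entry $\rho$, then
$$p(t,\rho):=\mathrm{pr}(h^\top Y^*\le\rho t)=\frac12+\frac{\rho}{\sqrt{2\pi}}\,EG_\rho(tW).\tag{10}$$

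**Proposition 5.** *Let either $d=1$ and $\rho=1$, or $d=2$ and $0<\rho\le1$. Then there are $a,c>0$ such that*
$$G_\rho(x)+ax^d\{g(x)-1\}<c\,x^dg(x)(x^2-n^2)\qquad(x>0).\tag{11}$$

*Proof.* Denote the two sides by $K(x)$ and $R(x)$, and choose
$$a=0.286+0.12n^2\quad(d=1),\qquad a=\frac P4\quad(d=2),\qquad c=\frac{K'(n)}{2n^{d+1}g(n)}.$$

*(i) The point $x=n$.* We show that $K(n)<0$ and $K'(n)\ge1$.

For $d=1$, the first inequality follows from Proposition 3. For $d=2$, Proposition 4 shows that the zero of $G_\rho$ lies in $[q,b\delta)$, and that $g_\rho\ge1$ on $[0,b\delta]$. Since $m\le n<q$,
$$-G_\rho(n)\ge q-n\ge-G(n)/g(n).$$
It is thus enough that $\kappa\ge Png(n)/4$. If $\alpha\le3/2$, then (9) gives $P^2<1.92$, and $P^2m/4<0.261$. If $\alpha>3/2$, then $Png(n)/4<ne^{-n^2/2}<0.469$.

For the second inequality, write
$$K'(n)=g_\rho(n)+an^{d-1}\left[d\{g(n)-1\}+ng'(n)\right],$$
where $g_\rho(n)\ge1$. The bracket is positive if $n=m$. If $\alpha>3/2$, by (1) it is at least $1.36(d-n^2)-d$. This is positive for $d=2$. For $d=1$ it exceeds $-0.05$, and in that case $g_\rho(n)=g(n)>1.36$.

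*(ii) The range $0<x<n$.* Since $g$ is concave here,
$$\frac{K'(x)}{x^d}=\frac{g_\rho(x)}{x^d}+a\left\{d\,\frac{g(x)-1}{x}+g'(x)\right\}$$
is decreasing. Therefore
$$K(n)-K(x)\ge K'(n)\int_x^n\left(\frac sn\right)^d ds\ge K'(n)\left(\frac xn\right)^{d-1}\frac{n^2-x^2}{2n}\ge-R(x),$$
where the last step uses $xg(x)\le ng(n)$. As $K(n)<0$, (11) follows.

*(iii) The range $n\le x\le2.21$.* In the expression
$$\frac{K'(x)}{x^{d-1}}=\frac{g_\rho(x)}{x^{d-1}}+a\,g(x)\left\{d+\frac{xg'(x)}{g(x)}\right\}-ad,$$
the first term, the factor $g(x)$ and the braces all decrease for $x\ge n$. The braces are positive at $n$. Hence the expression is largest at $n$, and
$$K(x)-K(n)\le K'(n)(x/n)^{d-1}(x-n).$$
This bound does not exceed $R(x)$ provided that
$$x(x+n)g(x)\ge2n^2g(n).$$
The left-hand side is log-concave and equality holds at $x=n$, so it suffices to consider $x=2.21$. There,
$$\frac{x(x+n)g(x)}{n^2g(n)}\ge\frac xn\left(\frac xn+1\right)e^{(n^2-x^2)/2}>2.07,$$
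because the middle term decreases in $n$ and equals $2.07\ldots$ at $n=0.543$.

*(iv) The range $x\ge2.21$.* We have $K'(n)\ge1$ and $g(x)/g(n)\ge(1+n^2/2)e^{-x^2/2}$. Therefore
$$c\,g(x)(x^2-n^2)\ge e^{-x^2/2}\left\{\frac{x^2}{2n^{d+1}}+\frac{x^2-n^2-2}{4n^{d-1}}\right\}.$$
The second fraction exceeds $0.647/n^{d-1}$, which is larger than $2a$ in both cases. Since $g(x)\le2e^{-x^2/2}$, we obtain
$$R(x)-K(x)\ge\frac{x^{d+2}e^{-x^2/2}}{2n^{d+1}}+ax^d-G_\rho(x).\tag{12}$$

Let $d=1$. Apply the inequality of arithmetic and geometric means to the two terms of (12) which involve $n$. This gives the lower bound $F(x)-\sqrt{\pi/2}$, where
$$F(x)=0.286x+0.489x^2e^{-x^2/4},\qquad \sqrt{\pi/2}<1.254 .$$
For $x\ge4.4$ the linear term alone exceeds $1.258$. The function $F$ is concave on $[2.21,x_1]$ and convex on $[x_1,\infty)$, where $x_1=(5+\sqrt{17})^{1/2}=3.02\ldots$ As $F(3.7)>1.276$ and $|F'(3.7)|<0.001$, the tangent at $3.7$ shows that $F>1.275$ on $[x_1,4.4]$. As $F(2.21)>1.33$, concavity extends this bound to $[2.21,x_1]$.

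Let $d=2$. Since $G_\rho(x)<Px$ and $2n^3<1/3$, the right-hand side of (12) exceeds
$$x\left\{3x^3e^{-x^2/2}-\tfrac14P(4-x)\right\}.$$
As $P<2$, it remains to check that $(4-x)x^{-3}e^{x^2/2}<6$ on $[2,4)$. The logarithmic derivative of this function is
$$-\frac{(x-2)(x^2-2x-6)}{x(4-x)}.$$
The maximum is thus attained at $1+\sqrt7$, where the value is $5.62\ldots$ *QED*

We can now state the main result.

**Proposition 6.** *Let $Y$ be a scale mixture of skew-normal distributions with non-zero shape parameter, in any dimension and with any mixing variable $S$, and let $M_0$ be any mode of $Y$. For every vector $h$ having positive inner product with the direction $Ae_1$ of the axis,*
$$h^\top\xi\le h^\top M_0<\mathrm{med}(h^\top Y).$$
*If $E(S)<\infty$, then also*
$$\mathrm{med}(h^\top Y)<h^\top E(Y).$$

*Proof.* On replacing $h$ by a multiple of $A^\top h$, we may assume that $Y=Y^*$ and that $h$ is a unit vector with first entry $\rho>0$. The first inequality is contained in Proposition 1. By (10), the second states that $EG_\rho(y_dW)<0$. Since $y_d\le y_2$ for $d\ge2$, we may assume $d\le2$. Since $G_\rho(0)<0$, we may also assume $y_d>0$, and then $E(W^d)<\infty$.

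Put $X=y_dW$. The function $y\mapsto E\{W^dg(yW)\}$ is largest at $y_d$. It can be differentiated under the expectation for $y>0$, because $x^{d+1}g'(x)$ is bounded. Hence
$$E[X^d\{g(X)-1\}]\ge0,\qquad E\{X^{d+1}g'(X)\}=0 .$$
By Proposition 2, the second relation implies $E\{X^dg(X)(X^2-n^2)\}\le0$. Taking expectations in (11) gives $EG_\rho(X)<0$.

Since $h^\top Y^*$ is a scalar member of the class, the last inequality need only be proved for $d=1$. Let $H(s)=G(q/s)$ for $s>0$, so that $H'(s)=-x^2g(x)/q$ with $x=q/s$. The function $x^2g(x)$ is log-concave and increasing on $(0,1]$, and $q<1$. Hence $H$ is concave up to some $s_0<1$ and convex afterwards.

The tangent to $H$ at $s=1$ is $qg(q)(1-s)$, and it lies below $H$ on $[s_0,\infty)$. It also lies below $H$ at the origin, because
$$qg(q)\le2e^{-1/2}<\sqrt{\pi/2}=H(0+).$$
By concavity it lies below $H$ everywhere. Substituting $s=S/E(S)$ and taking expectations gives $EG\{qE(S)W\}\ge0$. Thus
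$$\mathrm{med}(Y^*)\le qE(S)<b\delta E(S),$$
by Proposition 4. *QED*

For $d=1$ the statement is the strict inequality mode $<$ median $<$ mean. Three scalar examples show its limits.

First, the result is false for local maxima. Let $\alpha=1$, and let $S$ take the values $\varepsilon$ and $1$ with equal probabilities. As $\varepsilon\to0$, the density has a local maximum tending to $m=0.506\ldots$, while the mean tends to $0.282\ldots$

Second, it does not extend to the skew-elliptical class of Branco and Dey (2001). Let $(X_0,X_1)$ be uniform on the unit disc, and let $0<\alpha<1$. Conditionally on $X_0<\alpha X_1$, the variate $X_1$ has mode $\delta$ and mean $4\delta/(3\pi)$, so the mean comes first.

Third, no version of Pearson's rule holds uniformly over the class. The ratio (mean $-$ median)/(mean $-$ mode), which the rule sets at $1/3$, tends to $1$ for the skew $t$ as the degrees of freedom decrease to $1$. In the other direction, let $S=1$ with probability $1-\varepsilon$, and let it be uniform on $(0,1)$ otherwise. The mode is then $0$, and as $\varepsilon\to0$ the ratio tends to $1-q/(b\delta)$. This vanishes as $\alpha\to0$, since $Pq\ge b\arctan\alpha$.

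## 5 The halfspace median and the skew-Cauchy distribution

The halfspace depth of a point is the smallest probability of a closed halfspace containing it (Tukey, 1975). A *halfspace median* is a point of greatest depth. This notion is affine equivariant, and for $d=1$ it gives the ordinary median. Because Proposition 6 covers all projections, it also locates this multivariate median.

**Proposition 7.** *Under the assumptions of Proposition 6, $Y$ has a unique halfspace median. It is a point $L(t_*)$ of the axis, and*
$$0\le y_d<t_*<\mu_*$$
*for every mode $L(y_d)$.*

*Proof.* Take $d\ge2$ and $Y=Y^*$. Extend (10) by $p(t,0)=\frac12$. The function $p$ is continuous, and strictly increasing in $t$ when $\rho>0$. The depth of $te_1$ is the smaller of
$$D_-(t)=\min_{0\le\rho\le1}p(t,\rho),\qquad D_+(t)=\min_{0\le\rho\le1}\{1-p(t,\rho)\}.$$
By Proposition 6, $D_-<\frac12=D_+$ at $y_d$, and $D_+<\frac12=D_-$ at $\mu_*$ when this is finite. If $\mu_*=\infty$, then $D_+<D_-$ for large $t$, since $D_+$ tends to zero while $D_-$ is positive and non-decreasing. Hence the two functions take a common value $\gamma$ at some $t_*\in(y_d,\mu_*)$.

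If $\gamma=\frac12$, every $\rho$ attains both minima at $t_*$. If $\gamma<\frac12$, they are attained at two distinct positive values of $\rho$. In either case each minimum is attained at some $\rho>0$, and at least one of them at some $\rho<1$. It follows that $D_-(t)<\gamma$ for $t<t_*$, and $D_+(t)<\gamma$ for $t>t_*$.

Consider finally a point $(t,z)$ with $0\ne z\in\mathbb R^{d-1}$. The halfspaces through it with normals $(\rho,\pm(1-\rho^2)^{1/2}z/\|z\|)$ show that its depth is at most $\min\{p(t,\rho),1-p(t,\rho)\}$. The inequality is strict if $\rho<1$, because the density is positive. Its depth is therefore less than $\gamma$. *QED*

The greatest depth equals $\frac12$ exactly when the medians of all the projections are the projections of one point. This property is called halfspace symmetry. Giorgi and McNeil (2016) showed that it is enjoyed by the skew-Cauchy distribution, that is, the skew $t$ with one degree of freedom. They also proposed $\frac12$ minus the greatest depth as an index of skewness. The next result determines when this index vanishes. The reflection argument in its proof is of a kind familiar from phase retrieval.

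**Proposition 8.** *Let $d\ge2$. A scale mixture of skew-normal distributions with non-zero shape parameter is halfspace symmetric if and only if $S$ is distributed as a constant multiple of $1/|U|$, that is, if and only if it is skew-Cauchy.*

*Proof.* For $t>0$, put $T=tW/\delta$ and $V=T-|U|$, with $U$ independent of $W$. The representation in Section 2 gives $p(t,\rho)=E\Phi(\alpha_\rho V)$. By Proposition 7, halfspace symmetry means that, for some $t>0$,
$$E\Phi(sV)=\tfrac12\qquad(0<s\le\alpha).\tag{13}$$
This holds if $T$ is distributed as $|U|$.

Conversely, differentiating (13) gives $E(Ve^{-s^2V^2/2})=0$ on an interval of values of $s$. By the uniqueness theorem for Laplace transforms, the measures $x\,\mathrm{pr}(V\in dx)$ and $x\,\mathrm{pr}(-V\in dx)$ coincide on $(0,\infty)$. Hence $V$ is symmetric.

For $\mathrm{Re}\,z\ge0$, let $\chi(z)=E(e^{-zT})$ and $\psi(z)=E(e^{-z|U|})$. Two integrations by parts give
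$$z\psi(z)=b+\frac2z\int_0^\infty e^{-zx}\phi''(x)\,dx,$$
so that $z\psi(z)\to b$ uniformly as $|z|\to\infty$. On the imaginary axis, $\mathrm{Re}\,\psi(iy)=e^{-y^2/2}>0$. The minimum principle then shows that $\mathrm{Re}\,\psi>0$ on the closed half-plane.

It follows that $Q=\chi/\psi$ is continuous on that half-plane, analytic in its interior, and $O(1+|z|)$. On the imaginary axis $Q(z)=E(e^{-zV})/|\psi(z)|^2$, which is real because $V$ is symmetric. By the Schwarz reflection principle, $Q$ extends to an entire function of at most linear growth, so $Q(z)=1+kz$. Since $Q$ is real both on the positive real axis and on the imaginary axis, $k=0$. Thus $T$ is distributed as $|U|$. *QED*
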